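\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\Y}{\mathrm{Y}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Dom}{\mathrm{D}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sH}{\mathsf{H}}
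\newcommand{\dd}{\mathrm{d}}
\newcommand{\Dir}{\boldsymbol{\delta}}
\newcommand{\step}[2]{\par\vskip 0.1cm\noindent\textbf{Step #1:} \emph{#2.}}

\begin{document}

\title[Universal dynamics of the controlled KdV-Burgers-Huxley equation]{Boundary control of the steadily forced generalized Korteweg-de Vries-Burgers-Huxley equation: Well-posedness, universal dynamics and chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Generalized Korteweg-de Vries-Burgers-Huxley equation; boundary control; realization of vector fields; invariant manifolds; chaos}
\subjclass[2020]{35Q53, 37L25, 37D45, 93D15}

\begin{abstract}
We consider the steadily forced generalized Korteweg-de Vries-Burgers-Huxley equation
$$u_t=\nu u_{xx}-\mu u_{xxx}-\alpha u^{\delta}u_x+\beta u(1-u^{\delta})(u^{\delta}-\gamma)+h(x),\ x\in(0,1),\ t>0,$$
where $\nu\geq0$, $\mu,\alpha,\beta>0$, $\delta\in\N$ and $\gamma\in(0,1)$, with $u(0,t)=0$ and a static feedback at $x=1$ obeying a monotonicity condition. The two main stabilizing laws of Mohan and Singh satisfy this condition. After proving global well-posedness, we show that the closed loop is dynamically universal. Fix $\nu,\mu,\alpha,\delta$, the feedback, a $\rC^1$ vector field on a closed manifold, and an accuracy. For every sufficiently large $\beta$ and every $\gamma$, there is a smooth force $h$, in general large, for which the closed loop has a locally exponentially attracting invariant manifold. Up to a change of time scale, the vector field on it is the prescribed one, to the given accuracy in $\rC^1$. In particular, a constant load can create uniformly hyperbolic chaotic attractors at parameters for which the unforced loop is globally exponentially stable.
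\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
Once a feedback law is known to bring a system to rest, a basic question is how the controlled system responds to a constant load. For a scalar convection-diffusion-reaction equation on an interval, a bounded response always settles to a steady state. In this work, we show that dispersion changes the answer completely. When the reaction is strong enough, the response can approximate \emph{any} flow on a closed manifold.

\subsection{The model}
The \emph{Korteweg-de Vries-Burgers (KdVB) equation} couples dispersion, dissipation and convection. Mohan and Singh \cite{MS} added a bistable reaction of Huxley type and obtained the \emph{generalized Korteweg-de Vries-Burgers-Huxley (KdVBH) equation}. We study it with a time-independent force:
\begin{align}\label{pde}
u_t=\nu u_{xx}-\mu u_{xxx}-(F(u))_x+\beta f(u)+h(x),\quad x\in(0,1),\ t>0,
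\end{align}
where $\nu\geq0$, $\mu,\alpha,\beta>0$, $\gamma\in(0,1)$, $\delta\in\N=\{1,2,\dots\}$ and
$$F(s)=\frac{\alpha}{\delta+1}s^{\delta+1},\qquad f(s)=s(1-s^\delta)(s^\delta-\gamma).$$
The force $h$ is the only term that depends explicitly on $x$, and no term depends explicitly on $t$.

\subsection{The boundary control}
We close the loop by
\begin{align}\label{bc}
u(0,t)=0,\qquad u_x(1,t)=-g_1(u(1,t)),\qquad u_{xx}(1,t)=g_2(u(1,t)).
\end{align}
Throughout the paper, $g_1,g_2\in\rC^\infty(\R)$ satisfy
\begin{align}\label{hyp}
g_1(0)=g_2(0)=0,\qquad g_1'\geq0,\qquad \inf_{s\in\R}\Big(\mu g_2'(s)-\frac\mu2g_1'(s)^2+\alpha s^\delta\Big)>-\infty.
\end{align}

Feedbacks of the form \eqref{bc} were used to stabilize the KdVB equation globally in \cite{BK,LK}. For the Burgers-Huxley equation, see \cite{SM}. The two main laws of \cite{MS}, defined for $\nu,\eta>0$, are
\begin{align}\label{laws}
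g_1(s)=\mathsf k(s)s,\quad g_2(s)=\delta\,\mathsf k(s)^2s,\qquad
\mathsf k(s)=\begin{cases}\frac1\nu\big(\eta+\frac{\alpha^2}{9\eta}s^2\big)&\text{if }\delta=1,\\[2pt] \frac1\nu\big(\eta+\frac\alpha4s^2\big)&\text{if }\delta=2.\end{cases}
\end{align}
They satisfy \eqref{hyp}, because the leading term of $g_2'-\frac12(g_1')^2$ is a positive multiple of $(5\delta-\frac92)s^4$. For $h=0$, they give global exponential stability in $\rL^2(0,1)$ when
\begin{align}\label{stab}
\nu>\frac\beta4(1-\gamma)^2
\end{align}
(\cite[Theorem 3.1]{MS}). For the forced KdVB equation, Zhang \cite{Zh} proved that a small time-periodic force produces a unique and stable periodic response.

These results describe regimes in which the dynamics is trivial. We ask what else the closed loop can do. If $\mu=0$ and the last condition in \eqref{bc} is dropped, every bounded classical solution converges to a steady state, whatever the force and the feedback are (Zelenyak \cite{Ze}; see also Matano \cite{Ma}).

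\subsection{Difficulties, approaches and novelties}
Our main result (Theorem \ref{main}) is the following. \emph{Fix $\nu,\mu,\alpha,\delta$ and a feedback satisfying \eqref{hyp}. Let $X$ be a $\rC^1$ vector field on a closed connected manifold $M$, and let $\varepsilon>0$. For all sufficiently large $\beta$ and all $\gamma\in(0,1)$, there is $h\in\rC_c^\infty(0,1)$ such that the closed loop has a locally exponentially attracting invariant copy of $M$. After a change of time scale, the vector field on it is $\varepsilon$-close to $X$ in $\rC^1$.} Since $\gamma$ is free, this can happen while \eqref{stab} holds (Corollary \ref{chaos}). The force that we construct is large and oscillatory, and we do not estimate the threshold for $\beta$. We make no claim about chaos for $h=0$.

Realization theorems for vector fields or their jets are known for scalar parabolic equations with a nonlocal term \cite{FP}, for scalar equations in two or more space dimensions \cite{Po,DP}, and for reaction-diffusion systems \cite{Va}. The strategy of passing through a universal class of quadratic ordinary differential equations, with sources as parameters, is used by Vakulenko \cite{Va}. In one space dimension, chaos has been proved for Ginzburg-Landau equations by means of weakly interacting pulses \cite{TZ}, and for the Kuramoto-Sivashinsky equation with computer assistance \cite{WZ}. We know of no earlier universality theorem for a real scalar, local and autonomous equation on an interval.

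The main difficulty is the space dimension. The usual proofs of universality start from a linear operator with a large kernel, on which all modes can be coupled to each other. Here an eigenfunction is determined by its value at $x=1$, so every eigenspace is a line. Moreover, the nonlinearity is prescribed, and it is only cubic when $\delta=1$. We proceed in three stages.

First, we prove that the nearest-neighbour \emph{chains}
\begin{align}\label{chain}
m_j\dot z_j+s_jz_j+a_jz_j^2=z_{j-1}+z_{j+1},\quad 1\leq j\leq N,\qquad z_0=z_{N+1}=0,\quad m_j\neq0,
\end{align}
are universal (Theorem \ref{thmchain}). If all $m_j$ have the same sign, \eqref{chain} is a gradient system, so both signs are needed. We read \eqref{chain} as a program with two registers which computes $z_{N+1}$ from $z_1$ and its time derivatives. The idea of computing with commutators on a few registers is due to Ben-Or and Cleve \cite{BC}, and approximation by compositions of shears is familiar from \cite{An,Tu}. Here we must also make every additional mode of the program stable.

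Second, we obtain every chain from weakly coupled point interactions (Lemma \ref{points}). This is where dispersion enters. The Green function of $\partial_x^3+k^3$ is positive to the right of the source and oscillates to its left. Hence the spacing of two points selects the sign of $m_jm_{j+1}$.

Third, we produce these interactions by expanding the Huxley term about an oscillating steady state, which the force maintains (Lemma \ref{force}).

\subsection{Organization of the paper}
Section \ref{sec2} proves well-posedness for all $\delta\in\N$ and $\nu\geq0$ (Theorem \ref{wp}) and introduces an auxiliary class of equations. Section \ref{sec3} treats the chains \eqref{chain}. Section \ref{sec4} transfers the result to the closed loop. Appendix \ref{app} contains the proof of a perturbation lemma of standard type.

\section{Well-posedness}\label{sec2}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $\rL^2=\rL^2(0,1)$. On $\V=\{w\in\rH^1(0,1):w(0)=0\}$, we have Agmon's inequality $\|w\|_{\rL^\infty}^2\leq2\|w\|\|w_x\|$. Define
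$$\A u=\mu u_{xxx}-\nu u_{xx}+(F(u))_x-\beta f(u)$$
on the set $\Dom(\A)$ of all $u\in\rH^3(0,1)$ satisfying \eqref{bc}. The closed loop is then $u_t+\A u=h$. A \emph{strong solution} is locally Lipschitz with values in $\rL^2$, and lies in $\Dom(\A)$ and satisfies the equation for a.e.\ $t$.

\subsection{Existence and uniqueness}
As in \cite{MS}, we use monotonicity. Kato's exponential weight \cite{Ka} removes the restrictions on $\nu$ and $\delta$. Put $(v,w)_\kappa=\int_0^1e^{2\kappa x}vw\,dx$ and $\|v\|_{(\kappa)}^2=(v,v)_\kappa$.

\begin{lemma}\label{mono}
There are $\kappa,\omega>0$ such that, for $u_1,u_2\in\Dom(\A)$ and $v=u_1-u_2$,
\begin{align}\label{monoeq}
(\A u_1-\A u_2,v)_\kappa+\omega\|v\|_{(\kappa)}^2\geq\|v_x\|^2+\frac\beta2\int_0^1\mathsf m v^2dx,\qquad \mathsf m=\int_0^1(u_2+\tau v)^{2\delta}d\tau.
\end{align}
The operator $\A+\omega$ is densely defined and maximal monotone for $(\cdot,\cdot)_\kappa$.
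\end{lemma}

\begin{proof}
\step{1}{Monotonicity} Write $[\phi]=\int_0^1\phi'(u_2+\tau v)d\tau$. Integration by parts gives
\begin{align*}
&(\A u_1-\A u_2,v)_\kappa=\frac\mu2v_x(0)^2+e^{2\kappa}\mathsf b\,v(1)^2\\
&\quad+\int_0^1e^{2\kappa x}\Big\{(3\mu\kappa+\nu)v_x^2-(4\mu\kappa^3+2\nu\kappa^2)v^2-[F]v(v_x+2\kappa v)-\beta[f]v^2\Big\}dx,
\end{align*}
where
$$\mathsf b=\Big(\mu[g_2]-\frac\mu2[g_1]^2+[F]+(2\mu\kappa+\nu)[g_1]\Big)\Big|_{x=1}+2\mu\kappa^2+\nu\kappa.$$
By \eqref{hyp} and Jensen's inequality, $\mathsf b\geq0$ for large $\kappa$. Since $f'(s)\leq C-s^{2\delta}$, we have $-[f]\geq\mathsf m-C$. Since $[F]^2\leq\alpha^2\mathsf m$, we also have
$$|[F]v(v_x+2\kappa v)|\leq\frac\beta2\mathsf mv^2+\frac{\alpha^2}{\beta}(v_x^2+4\kappa^2v^2).$$
Taking $3\mu\kappa\geq1+\alpha^2/\beta$, and then $\omega$ large, proves \eqref{monoeq}.

\step{2}{Maximality} If $F,f,g_1,g_2$ are multiplied by $\sigma\in[0,1]$, Step 1 holds with the same $\kappa,\omega$ and with $\sigma\mathsf m$ in place of $\mathsf m$. Given $\xi\in\rL^2$ and $u\in\V$, let $\mathcal K(u)\in\rH^3\cap\V$ solve
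$$(\omega+1)z+\mu z_{xxx}-\nu z_{xx}=\xi-(F(u))_x+\beta f(u),\quad z_x(1)=-g_1(u(1)),\quad z_{xx}(1)=g_2(u(1)).$$
The case $\sigma=0$ gives uniqueness for this linear problem, and hence solvability. The map $\mathcal K:\V\to\V$ is continuous and compact. By \eqref{monoeq} with $u_2=0$, the solutions of $u=\sigma\mathcal K(u)$ are bounded in $\V$. Schaefer's theorem gives a fixed point, so $\A+\omega+1$ is onto. Finally, $\rC_c^\infty(0,1)\subset\Dom(\A)$.
\end{proof}

\begin{theorem}\label{wp}
Assume \eqref{hyp} and let $h\in\rL^2$. Every $u_0\in\Dom(\A)$ gives a unique global strong solution $S(t)u_0$. The maps $S(t)$ extend to a continuous semigroup on $\rL^2$, with Lipschitz constant $e^{\omega t}$ for $\|\cdot\|_{(\kappa)}$. Moreover, there is $R_*$ such that
\begin{align}\label{smooth}
S(t)u_0\in\Dom(\A),\qquad\|S(t)u_0\|_{\rH^1}\leq R_*\qquad\text{for all }u_0\in\rL^2,\ t\geq1.
\end{align}
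\end{theorem}

\begin{proof}
The first two assertions follow from Lemma \ref{mono} and the generation theorem for maximal monotone operators \cite[Chapter III]{Br}. That theorem also shows that, for $u_0\in\Dom(\A)$, the right derivative $u_t=h-\A u$ exists at every $t$. In what follows, constants do not depend on $u_0\in\Dom(\A)$.

Taking $u_2=0$ in \eqref{monoeq} yields $\frac d{dt}\|u\|_{(\kappa)}^2+c\|u\|_{(\kappa)}^{2\delta+2}\leq C$. Hence, for $t\geq\frac12$, we have $\|u\|\leq C$ and, by \eqref{monoeq} again,
\begin{align}\label{ell}
\|u_x\|^2+\|u\|_{\rL^{2\delta+2}}^{2\delta+2}\leq C(1+\|u_t\|).
\end{align}
The equation now gives $\|u_t\|_{\rH^{-3}}\leq C(1+\|u_t\|)^{\frac{2\delta+1}{2\delta+2}}$.

Put $Z(t)=e^{-2\omega t}\|u_t(t)\|_{(\kappa)}^2$. Applying \eqref{monoeq} to difference quotients in time, we find that $u_t\in\V$ a.e., and
$$Z(t_2)+c\int_{t_1}^{t_2}\|u_{tx}\|^2dt\leq Z(t_1),\qquad \tfrac12\leq t_1\leq t_2\leq1.$$
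The interpolation inequality $\|u_t\|\leq C\|u_{tx}\|^{3/4}\|u_t\|_{\rH^{-3}}^{1/4}$ shows that $\|u_{tx}\|^2\geq cZ^{1+\sigma}$ whenever $Z\geq1$, where $\sigma=1/(6\delta+6)$. If $Z(1)\geq1$, the nondecreasing function $Z^{-\sigma}$ therefore has derivative at least $c>0$ a.e.\ on $[\frac12,1]$. Thus $Z(1)\leq C$ in all cases.

Together with \eqref{ell} and time translation, this bounds $\|\A u(t)\|+\|u(t)\|_{\rH^1}$ for $t\geq1$. The bound extends to $u_0\in\rL^2$ by density, since a maximal monotone graph is strongly-weakly closed.
\end{proof}

\subsection{An auxiliary class of equations}\label{aux}
From now on $\mu=1$. This is achieved by rescaling time, which preserves \eqref{hyp}. Fix real constants $c_0,c_1,c_2$, put $Aw=-w_{xxx}+\nu w_{xx}-c_0w_x$, and consider
\begin{align}\label{lin}
w_t=Aw+q,\quad w(0)=0,\quad w_x(1)+c_1w(1)=e_1,\quad w_{xx}(1)-c_2w(1)=e_2.
\end{align}
We call $\mathbf d=(q-e_2\Dir_1,e_1)\in\Y:=\V^*\times\R$ the \emph{datum}, where $\Dir_x$ is the Dirac mass at $x$. We identify $\V^*$ with $\V^*\times\{0\}$. For $k\geq1$, set
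$$\tilde w=e^{kx/4}w,\quad\langle\phi,w\rangle_k=k\langle\phi,e^{kx/2}w\rangle,\quad |w|_k^2=k\|\tilde w\|^2,\quad\|w\|_k^2=|w|_k^2+k^{-1}\|\tilde w_x\|^2.$$
Let $\|\cdot\|_{-k}$ be the norm on $\V^*$ dual to $\|\cdot\|_k$ for this pairing. By Agmon's inequality,
\begin{align}\label{agm}
\|\tilde w\|_{\rL^\infty}^2\leq\min\big\{\|w\|_k^2,\ 2|w|_k\|w\|_k\big\}.
\end{align}

For large $k$, every $w\in\rH^3\cap\V$ with boundary values as in \eqref{lin} satisfies
\begin{align}\label{gard}
\langle k^{-3}(Aw+e_2\Dir_1)-w,w\rangle_k\leq-\tfrac12|w|_k^2-\tfrac14\|w\|_k^2+C_ke_1^2.
\end{align}
To see this, let $\varkappa=k/4$. If $w_x(1)=w_{xx}(1)=0$, then
$$(e^{2\varkappa x}w_{xxx},w)=\tfrac12w_x(0)^2-\varkappa^2\tilde w(1)^2+3\varkappa\|\tilde w_x\|^2-\varkappa^3\|\tilde w\|^2\geq2\varkappa\|\tilde w_x\|^2-2\varkappa^3\|\tilde w\|^2.$$
So the principal terms on the left of \eqref{gard} are at most $-\frac1{2k}\|\tilde w_x\|^2-\frac{31}{32}|w|_k^2$. In the general case, the term containing $e_2$ cancels, the terms containing $e_1$ are handled by Young's inequality, and the other new terms are $O(k^{-1})\|w\|_k^2$.

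By \eqref{gard}, the stationary problem $k^3w-Aw=q$ with these boundary conditions is uniquely solvable. Its solution operator extends to a bounded map $\cR:\Y\to\V$. The equation bounds $w_{xxx}$ in $\rH^{-1}$, so $\cR$ is bounded into $\rH^2$ and \emph{compact} into $\V$. By the Lumer-Phillips theorem, $A$ with $e_1=e_2=0$ generates a $\rC_0$-semigroup on $\rL^2$.

A \emph{solution} with datum $\mathbf d\in\rL^2(0,T;\Y)$ is a function
$$w\in\cX_T:=\rC([0,T];\rL^2)\cap\rL^2(0,T;\V)\cap\rH^1(0,T;\rH^{-2})$$
such that
\begin{align}\label{sol}
\partial_t\cR w+w=\cR(k^3w+\mathbf d).
\end{align}
It is determined by $w_0=w|_{t=0}$ and $\mathbf d$, because $\cR w$ is an orbit of the semigroup when $\mathbf d=0$. For smooth compatible data it exists by semigroup theory. The estimate \eqref{gard} and density then give a bounded solution operator $\cS:\rL^2\times\rL^2(0,T;\Y)\to\cX_T$, whose norm is uniform for $T\leq1$.

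We call a map $\cN:\rC([0,1])\to\Y$ \emph{admissible} if it has a bounded and Lipschitz derivative.

\begin{lemma}\label{semi}
For admissible $\cN$, the equation $w=\cS(w_0,\cN(w))$ defines a semiflow of globally Lipschitz $\rC^1$ maps on $\rL^2$. Let $\cN_i$ also be admissible. Suppose that, for each $T$, the maps $w\mapsto\cS(0,\cN_i(w)-\cN(w))$ tend to zero in $\rC^1$ on bounded subsets of $\cX_T$. Then the semiflows converge in $\rC^1$, uniformly on bounded sets and bounded time intervals.
\end{lemma}

\begin{proof}
By Agmon's inequality, $\cX_T\subset\rL^4(0,T;\rC([0,1]))$, with a constant independent of $T$. Thus $\cN$ induces a $\rC^1$ map $\cX_T\to\rL^2(0,T;\Y)$, whose derivative is Lipschitz and has norm $O(T^{1/4})$. For small $T$, the fixed point map is a contraction with constant $\frac12$. Its fixed point depends on $w_0$ with a bounded and Lipschitz derivative. A perturbation which tends to zero in $\rC^1$ on bounded sets changes the fixed point and its derivative by $o(1)$, uniformly for bounded $w_0$. Iteration in time finishes the proof.
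\end{proof}

\section{Universality of quadratic chains}\label{sec3}
Fix a smooth closed connected manifold $M$, a $\rC^1$ vector field $X$ on it, and $\varepsilon>0$. We write $D=d/dt$. A scalar equation of order $n$ is regarded as a system for $(y,\dots,y^{(n-1)})\in\R^n$.

\subsection{Abstract results}
We first place $X$ inside a scalar equation.

\begin{lemma}\label{embed}
After an arbitrarily $\rC^1$-small change of $X$, there are a smooth embedding $M\subset\R^{n_0}\setminus\{0\}$, a function $\Phi_0\in\rC_c^\infty(\R^{n_0}\setminus\{0\})$ and $T\geq1$ with the following properties. The flow $\varphi^t$ of $y^{(n_0)}=\Phi_0(y,\dots,y^{(n_0-1)})$ restricts to the flow of $X$ on $M$. The map induced by $\dd\varphi^T$ on the normal bundle has norm at most $1/(8\mathsf a)$, where $\mathsf a=\max\{1,\sup\|\dd\varphi^{-T}|_{TM}\|\}$.
\end{lemma}

\begin{proof}
Let $n_0=2\dim M+1$. Takens' theorem \cite[Theorem 3]{Ta} states that $(\phi,X\phi,\dots,X^{n_0-1}\phi)$ is an embedding for a generic pair consisting of a smooth vector field $X$ and a smooth function $\phi$. We choose such a pair, and add a constant to $\phi$ so that the image avoids $0$. Any smooth extension $\Phi$ of $X^{n_0}\phi$ gives a scalar equation whose flow restricts to that of $X$.

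Let $\Theta^t$ be the linearized flow on the normal bundle $\R^{n_0}/TM$, which we identify with $TM^\perp$. Let $b(\xi)$ be the class of the last basis vector at $\xi\in M$. We use the Gramian feedback of linear control theory (see \cite{Ko}). For $\Lambda>0$, put
$$W(\xi)=\int_0^1e^{-2\Lambda s}b_sb_s^*\,ds,\qquad b_s=(\Theta^s_\xi)^{-1}b(\varphi^s\xi).$$
A scalar linear equation with a free right-hand side is controllable, and so is its quotient by the tangent directions. Hence $W$ is positive definite.

Let $\pi$ be the nearest point projection onto $M$. Take $\Phi_0(\xi)=\Phi(\xi)-(b^*W^{-1})(\pi\xi)(\xi-\pi\xi)$ near $M$, and cut it off elsewhere. Along an orbit, in the frame moving with $\Theta^t$, the new normal equation is $\dot\zeta=-bb^*W^{-1}\zeta$, and $\dot W\geq2\Lambda W-bb^*$. It follows that
$$\frac d{dt}\big(\zeta^*W^{-1}\zeta\big)\leq-2\Lambda\,\zeta^*W^{-1}\zeta.$$
The normal map at time $T$ thus has norm at most $C_\Lambda e^{-\Lambda T}$. On the other hand, $\mathsf a\leq e^{\Lambda'T}$, where $\Lambda'\geq0$ depends only on $X$. We take $\Lambda>\Lambda'$ and then $T$ large.
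\end{proof}

We fix these objects and a compact neighbourhood $K$ of $M$. All semiflows below are continuous, act on separable Hilbert spaces, and have $\rC^1$ time-$t$ maps. In finite dimensions they may be local. The letter $B$ denotes a closed unit ball.

\begin{lemma}\label{persist}
There is $\varepsilon_0>0$ with the following property. Let $\E$ be infinite-dimensional, and let $\mathsf S$ be a semiflow on $\R^{n_0}\times\E$ with
\begin{align}\label{model}
\sup_{T\leq t\leq2T}\big\|\mathsf S(t)-\big((\xi,v)\mapsto(\varphi^t\xi,0)\big)\big\|_{\rC^1(K\times B)}<\varepsilon_0.
\end{align}
Then there are a $\rC^1$ embedding $\Gamma:M\to K\times B$ with $\|\dd\Gamma\|\leq2$, and a $\rC^1$ vector field $\widetilde X$ with $\|\widetilde X-X\|_{\rC^1}<\varepsilon/2$, such that $\Gamma$ conjugates the flow of $\widetilde X$ to $\mathsf S$. For $w$ near $\Gamma(M)$ and $j\in\N$,
$$\operatorname{dist}(\mathsf S(jT)w,\Gamma(M))\leq C2^{-j}\operatorname{dist}(w,\Gamma(M)).$$
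\end{lemma}

The proof is given in Appendix \ref{app}. We call a semiflow a \emph{model} if it satisfies \eqref{model} after multiplying time by a positive constant and applying a diffeomorphism of its phase space onto some $\R^{n_0}\times\E$. In this definition $\E$ may have any dimension. Thus $\varphi$ is itself a model.

We say that semiflows $\mathsf S_i$ \emph{collapse onto} a local flow $\psi$ on $\R^N$ if, after changes of the same kind, they act on spaces $\R^N\times\E_i$ and
$$\sup_{t_1\leq t\leq t_2}\big\|\mathsf S_i(t)-\big((z,v)\mapsto(\psi^tz,0)\big)\big\|_{\rC^1(K'\times B)}\to0.$$
This is required for all $0<t_1<t_2$ and all compact sets $K'$ whose $\psi$-orbits exist up to time $t_2$. Since \eqref{model} is a strict inequality, \emph{if $\psi$ is a model, then so is $\mathsf S_i$ for large $i$}.

The next lemma is a version of Tikhonov's theorem.

\begin{lemma}\label{slowfast}
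Let $\V_i\subset\E_i\subset\Y_i$ be Hilbert spaces. Suppose that the solutions of $v_s=L_iv+\phi$ satisfy
\begin{align}\label{fast}
e^{cs}\|v(s)\|_{\E_i}^2+\int_0^se^{cr}\|v\|_{\V_i}^2dr\leq C\|v(0)\|_{\E_i}^2+C\int_0^se^{cr}\|\phi\|_{\Y_i}^2dr,
\end{align}
with $c,C>0$ independent of $i$. Let $\theta_i\to0^+$, and let $\mathsf S_i$ be the semiflow of
$$\dot z=Z_i(z,v),\qquad\theta_i\dot v=L_iv+W_i(z,v),$$
with derivative given by the variational equation. Assume that $Z_i$ and $\dd Z_i$ are Lipschitz on $\R^N\times\V_i$, uniformly in $i$, and that $Z_i(\cdot,0)\to Z$ in $\rC^1_{\mathrm{loc}}$. Assume also that the $\rC^1$ maps $W_i:\R^N\times\V_i\to\Y_i$ satisfy $\varrho_i:=\|W_i(0,0)\|+\operatorname{Lip}W_i\to0$. Then the $\mathsf S_i$ collapse onto the flow $\psi$ of $Z$.
\end{lemma}

\begin{proof}
Take initial data in $K'\times B$, and put $\zeta=1+\sup_{[0,t_2]}|z|$. For large $i$, the part of $W_i$ depending on $v$ can be absorbed in \eqref{fast}. This gives
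$$\|v(t)\|_{\E_i}^2+\frac1{\theta_i}\int_0^te^{-c(t-r)/\theta_i}\|v\|_{\V_i}^2dr\leq Ce^{-ct/\theta_i}+C\varrho_i^2\zeta^2.$$
We integrate over $[0,t_2]$ and add $\theta_i/c$ times the inequality at $t=t_2$. The result is $\int_0^{t_2}\|v\|_{\V_i}^2dt\leq C(\theta_i+\varrho_i^2\zeta^2)$. Gronwall's inequality gives $\zeta\leq C(1+\|v\|_{\rL^2(0,t_2;\V_i)})$, so $\zeta$ is bounded.

Consequently $v\to0$ in $\rL^2(0,t_2;\V_i)$ and in $\rC([t_1,t_2];\E_i)$, and $z(t)\to\psi^tz(0)$ on $[0,t_2]$. The same bounds apply to solutions of the variational equation with data of norm at most one. Also $\dd_zZ_i(z,v)\to\dd Z(\psi^tz(0))$ in $\rL^2(0,t_2)$. Another application of Gronwall's inequality gives convergence of the derivatives. All the estimates are uniform on $K'\times B$.
\end{proof}

\begin{remark}\label{tik}
Let $\sH$ be a nonconstant real polynomial with $\sH(0)=1$ and all roots in $\{\operatorname{Re}\lambda<0\}$. Let $\Phi$ be a polynomial in $\xi=(y,\dots,y^{(n-1)})$, and consider
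\begin{align}\label{tikeq}
\sH(\theta D)y^{(n)}=\Phi(\xi)+r_\theta.
\end{align}
Here $r_\theta$ is a polynomial of bounded degree in $\xi$ and $v_j=\theta^jy^{(n+j)}$, $0\leq j<\deg\sH$, whose coefficients tend to zero with $\theta$. Then the flows of \eqref{tikeq} collapse onto that of $y^{(n)}=\Phi$.

Indeed, after replacing $v_0$ by $v_0-\Phi(\xi)$, the system has the form in Lemma \ref{slowfast}, with $L_i$ the companion matrix of $\sH$. We cut off $Z_i$ and $W_i$ outside a large ball. The bounds in the proof show that the relevant orbits never reach the cutoff.
\end{remark}

\subsection{Programming a chain}
Let $\mathcal P$ be the algebra of real polynomials without constant term in $y,y',y'',\dots$. We give $y^{(j)}$ the \emph{weight} $j+1$, and add weights in products. For $n\geq1$, let $\mathcal P_n$ be the quotient of $\mathcal P$ by all monomials of weight greater than $n+1$. This algebra is finite-dimensional, and $D$ acts on it as a derivation with $D^{n+1}=0$. Hence the connected Lie group
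$$\mathbb G=\mathrm{SL}_2\big(\R[D]/(D^{n+1})\big)$$
acts on $\mathcal P_n^2$. Define
$$J(m,s)=\begin{pmatrix}mD+s&-1\\1&0\end{pmatrix},\qquad\Sigma_a(p,q)=(p+aq^2,q).$$
With $y=z_1$, the chain \eqref{chain} reads
\begin{align}\label{rec}
(z_1,z_0)=(y,0),\qquad(z_{j+1},z_j)=\Sigma_{a_j}J(m_j,s_j)(z_j,z_{j-1}),\qquad z_{N+1}=0.
\end{align}
Thus $z_{j+1}\in\mathcal P$ equals $m_1\cdots m_jy^{(j)}$ plus a polynomial in lower derivatives. The chain is therefore conjugate, by a triangular polynomial diffeomorphism, to the scalar equation $z_{N+1}=0$ of order $N$.

A nonempty product of matrices $J(m_j,s_j)$ will be called a \emph{word}. It is \emph{proper} if all $m_j\neq0$.

\begin{lemma}\label{words}
Every element of $\mathbb G$ is a proper word.
\end{lemma}

\begin{proof}
The matrix $J(0,0)$ has order four, and $J(m,s)J(0,0)^3=\left(\begin{smallmatrix}1&mD+s\\0&1\end{smallmatrix}\right)$. Conjugation by $J(0,0)$ gives the transposed family. The generators of these one-parameter subgroups generate the Lie algebra of $\mathbb G$. Hence every element is a word, and the semigroup $\mathcal W$ of proper words is dense.

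By Sard's theorem, the product map for words of some fixed length has a regular point. Regular points form an open set, so one of them has all $m_j\neq0$. Thus $\mathcal W$ has nonempty interior. For any $g\in\mathbb G$, the open set $g(\operatorname{int}\mathcal W)^{-1}$ meets $\mathcal W$, and so $g\in\mathcal W$.
\end{proof}

\begin{lemma}\label{shear}
Let $\phi\in\mathcal P$ be homogeneous of degree $d\geq2$. The map $(p,q)\mapsto(p+\phi(q),q)$ of $\mathcal P_n^2$ is a finite composition of maps $g\Sigma_ag^{-1}$, with $g\in\mathbb G$ and $a\in\R$. Multiplying every $a$ by $\sigma$ replaces $\phi$ by $\sigma^{d-1}\phi$.
\end{lemma}

\begin{proof}
Let $\mathfrak n$ be the Lie algebra generated by the complete vector fields $g_*(q^2\partial_p)$, $g\in\mathbb G$. Its elements are differential polynomials in $p,q$. Since products of $n+2$ elements of $\mathcal P_n$ vanish, $\mathfrak n$ is finite-dimensional.

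By Palais' theorem \cite{Pa}, a finite-dimensional Lie algebra generated by complete vector fields integrates to an action of a connected Lie group. This group is generated by the flows of the generators. It therefore suffices to prove that $\phi(q)\partial_p\in\mathfrak n$.

The algebra $\mathfrak n$ is $\mathbb G$-invariant, so it is stable under brackets with the linear fields coming from $\mathbb G$. In particular, it contains $[p\partial_q,q^2\partial_p]=2pq\partial_p-q^2\partial_q$. The identity
$$[2pq\partial_p-q^2\partial_q,\,q^d\partial_p]=-(d+2)q^{d+1}\partial_p$$
shows that $q^d\partial_p\in\mathfrak n$ for all $d\geq2$. Next,
\begin{align}\label{brk}
\big[(D^jq)\partial_q-(D^jp)\partial_p,\ \phi(q)\partial_p\big]=\big(\dd\phi(q)[D^jq]+D^j\phi(q)\big)\partial_p.
\end{align}
The substitution $\lambda_1^{i_1}\cdots\lambda_d^{i_d}\mapsto D^{i_1}q\cdots D^{i_d}q$ identifies symmetric polynomials in $d$ variables with homogeneous differential polynomials of degree $d$. It sends $1$ to $q^d$. Under it, the operation \eqref{brk} is multiplication by $\pi_j+\pi_1^j$, where $\pi_j=\sum_i\lambda_i^j$. These polynomials, for $j\geq1$, generate all power sums, and hence all symmetric polynomials.

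This proves the first assertion. The second follows by conjugating with the dilation $(p,q)\mapsto\sigma(p,q)$, the case $\sigma=0$ being trivial.
\end{proof}

\begin{theorem}\label{thmchain}
Some chain \eqref{chain} is a model.
\end{theorem}

\begin{proof}
\step{1}{Reduction to low weight} By Weierstrass approximation in $\rC^1$, the equation $y^{(n_0)}=\Phi_1$ is a model for some polynomial $\Phi_1$ with $\Phi_1(0)=0$. Choose $n>n_0$ at least as large as the weights of its monomials. By Remark \ref{tik}, the equation $(1+\theta_0D)^{n-n_0}y^{(n_0)}=\Phi_1$ is a model for some $\theta_0>0$. It has the form
\begin{align}\label{target}
y^{(n)}=\Phi(y):=\ell(D)y+\sum_i\phi_i(y),
\end{align}
where $\ell(\lambda)=\sum_{j<n}\ell_j\lambda^j$, and each $\phi_i$ is a multiple of a monomial of degree at least two and weight $k_i\leq n$.

We construct chains which collapse onto \eqref{target}. For $\theta>0$, put $\ell_\theta(\lambda)=\sum_j\theta^{n-j}\ell_j\lambda^j$ and $\phi_\theta=\sum_i\theta^{n+1-k_i}\phi_i$.

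\step{2}{A segment which computes the nonlinearity} Apply $J(0,0)$ to $(y,0)$, which gives $(0,y)$. Then apply the compositions supplied by Lemma \ref{shear} for all $\phi_i$ and $-\phi_i$. By Lemma \ref{words}, every factor from $\mathbb G$ can be written as a proper word.

We obtain $N_1$ steps of \eqref{rec}, with \emph{fixed} $m_j\neq0$ and $s_j$, that have the following property. For any real numbers $t_i$, there are coefficients $a_j$, bounded when the $t_i$ are bounded, such that in $\mathcal P$
\begin{align}\label{seg1}
z_{N_1+1}=P(D)y+\sum_it_i\phi_i(y)+E_1,\qquad z_{N_1}=\widetilde P(D)y+E_2.
\end{align}
Here $E_1,E_2$ contain only nonlinear monomials of weight greater than $n+1$. The polynomials $P,\widetilde P$ do not depend on the $t_i$, have degrees $N_1$ and $N_1-1$, and satisfy
$$P\equiv0,\qquad\widetilde P\equiv1\pmod{\lambda^{n+1}}.$$
They are coprime, since they form a column of a polynomial matrix of determinant one.

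\step{3}{A segment which stabilizes the other modes} We append $l$ linear steps. If $(Q,\widetilde Q)$ is the first row of their product, taken over $\R[\lambda]$, then
\begin{align}\label{seg2}
z_{N+1}=Q(D)z_{N_1+1}+\widetilde Q(D)z_{N_1},\qquad N=N_1+l.
\end{align}
Call a pair of polynomials of degrees $(l,l-1)$ \emph{regular} if each step of the Euclidean algorithm lowers the degree by exactly one, ending with a nonzero constant. Since
$$(Q,\widetilde Q)J(m,s)=\big((m\lambda+s)Q+\widetilde Q,\,-Q\big),$$
the regular pairs are exactly the nonzero constant multiples of first rows of proper words of length $l$. A constant multiple does not affect the equation $z_{N+1}=0$. Regularity is a Zariski open condition.

Let $\mathcal Q_l$ be the linear space of pairs with $\deg Q\leq l$, $\deg\widetilde Q\leq l-1$ and $\lambda^n\mid\widetilde Q$. Taking a power of a proper word equal to the identity of $\mathbb G$, we find $l\geq N_1$ for which $\mathcal Q_l$ contains a regular pair. Regular pairs are then dense in $\mathcal Q_l$. On this space, define a polynomial $\sH$ of degree at most $N-n$ by
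$$QP+\widetilde Q\widetilde P=\lambda^n\sH.$$

The value $\sH=(1+\lambda)^{N-n}$ is attained. Indeed, with $P_1=P/\lambda^n$, choose $Q_1$ of degree less than $N_1-n$ such that $Q_1\widetilde P\equiv\sH$ modulo $P_1$. Then set $\widetilde Q=\lambda^nQ_1$ and $Q=(\sH-Q_1\widetilde P)/P_1$.

After a small perturbation and a normalization, we have a regular pair in $\mathcal Q_l$ for which $\sH(0)=1$, $\deg\sH=N-n$, and all roots of $\sH$ have negative real part. Moreover $Q(0)\neq0$, because $Q$ and $\widetilde Q$ are coprime.

\step{4}{The limit} For small $\theta$, the pair $(Q,\widetilde Q-\ell_\theta)$ is still regular. We use it in \eqref{seg2}, and take $t_i=-\theta^{n+1-k_i}/Q(0)$ in \eqref{seg1}. The chain becomes
\begin{align}\label{final}
\sH(D)y^{(n)}=\widetilde P(D)\ell_\theta(D)y+\frac{Q(D)}{Q(0)}\phi_\theta(y)+E.
\end{align}
The polynomial $E$ has bounded degree and bounded coefficients, and contains only nonlinear monomials of weight greater than $n+1$. Only derivatives of order less than $N$ occur on the right.

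Set $y(t)=\theta Y(\theta t)$ and $v_j=\theta^jY^{(n+j)}$. Then
$$y^{(j)}=\theta^{j+1}Y^{(j)}\ \ (j<n),\qquad y^{(n+j)}=\theta^{n+1}v_j,\qquad\ell_\theta(D)y+\phi_\theta(y)=\theta^{n+1}\Phi(Y).$$
Consider any other monomial on the right of \eqref{final}. If it contains a derivative of order at least $n$, then it is nonlinear or has coefficient $O(\theta)$. If it contains no such derivative and has weight $k$, then its coefficient is $O(\theta^{n+2-k})$. In both cases, it is $O(\theta^{n+2})$ times a monomial in $Y,\dots,Y^{(n-1)}$ and the $v_j$.

After division by $\theta^{n+1}$, equation \eqref{final} thus takes the form \eqref{tikeq}. By Remark \ref{tik}, these chains collapse onto the model \eqref{target}.
\end{proof}

\section{Universality of the closed loop}\label{sec4}
Fix a chain given by Theorem \ref{thmchain}, and put $d=1/(10N)$. Choose $l_j\in\R$ with
\begin{align}\label{sign}
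\frac92e^{-3l_j/2}\cos\Big(\frac{\sqrt3}2l_j-\frac\pi3\Big)=\frac1{m_jm_{j+1}},\qquad1\leq j<N.
\end{align}
This is possible because the left side takes every real value. Let $\sT$ be the matrix whose only nonzero entries are
$$\sT_{j+1,j}=\frac13e^{-3l_j/4+\nu d/3},\qquad\sT_{j,j+1}=\frac23e^{-3l_j/4-\nu d/3}\cos\Big(\frac{\sqrt3}2l_j-\frac\pi3\Big).$$
By \eqref{sign}, multiplying the unknowns by suitable nonzero constants turns the chain into
\begin{align}\label{chain2}
\dot z=\tfrac92\sT z+\tfrac12\sigma(z),\qquad\sigma_j(z)=\hat s_jz_j+\hat a_jz_j^2.
\end{align}
Fix $\chi\in\rC_c^\infty(\R)$ equal to $1$ on $[-1,1]$, and put $\sigma_j^R(z)=\hat s_jz_j+\hat a_j\chi(z_j/R)z_j^2$. The \emph{truncated chain} is \eqref{chain2} with $\sigma^R$ in place of $\sigma$. It is a model for all large $R$.

\subsection{Point interactions}
We use the notation of subsection \ref{aux}, with any fixed $c_0,c_1,c_2$.

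\begin{lemma}\label{points}
Fix $R$. Along a sequence $k\to\infty$, there are finite signed measures $a^k,b^k$ on $[0,1]$ such that the semiflows defined by the admissible maps
\begin{align}\label{Nk}
\cN^k(w)=b^kw+a^k\chi(\tilde w/R)w^2
\end{align}
collapse onto the truncated chain.
\end{lemma}

\begin{proof}
Let $k\to\infty$ with $\frac{\sqrt3}2kd\in2\pi\N$, and set
$$x_1=\tfrac12,\qquad x_{j+1}=x_j+d+l_j/k,\qquad\theta=e^{-3kd/4}.$$
For large $k$, all the points lie in $[\frac12,\frac35]$. Define $\cC w=(\tilde w(x_j))_j$. By \eqref{agm}, $\cC$ is bounded for $\|\cdot\|_k$, uniformly in $k$. Its adjoint for $\langle\cdot,\cdot\rangle_k$ is $\cC^*\mathsf u=k^{-1}\sum_je^{-kx_j/4}\mathsf u_j\Dir_{x_j}$.

Put $L=k^{-3}A-1$, with homogeneous boundary conditions, and
$$\sR(\lambda)=(\lambda-L)^{-1},\qquad\sG(\lambda)=\cC\sR(\lambda)\cC^*.$$
By \eqref{gard}, these functions are holomorphic near $\Omega=\{\operatorname{Re}\lambda\geq-\frac12\}$, and $\|\sR(\lambda)\phi\|_k\leq4\|\phi\|_{-k}$ on $\Omega$.

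\step{1}{The Green matrix} We claim that
\begin{align}
\sG(\lambda)&=\tfrac13(1+\lambda)^{-2/3}I+o(1)\quad\text{uniformly on }\Omega,\label{G1}\\
\sG(0)&=\mathsf g_kI+\theta\sT+o(\theta)\quad\text{with real numbers }\mathsf g_k\to\tfrac13.\label{G2}
\end{align}
Let $\zeta=k(1+\lambda)^{1/3}$, so that $|\arg\zeta|<\pi/6$ and $\operatorname{Re}\zeta\geq3k/5$. If $G$ is the Green function of $\zeta^3-A$, then $\sG_{ij}=k^2e^{k(x_i-x_j)/4}G(x_i,x_j)$. The roots of $p(r)=r^3-\nu r^2+c_0r+\zeta^3$ are
$$r_0=-\zeta+\frac\nu3+O(|\zeta|^{-1}),\qquad r_\pm=\zeta e^{\pm i\pi/3}+\frac\nu3+O(|\zeta|^{-1}).$$
In particular, $\operatorname{Re}r_\pm\geq-C$. A fundamental solution on the line is
$$G^\infty(x)=\frac{e^{r_0x}}{p'(r_0)}\quad(x\geq0),\qquad G^\infty(x)=-\sum_\pm\frac{e^{r_\pm x}}{p'(r_\pm)}\quad(x\leq0).$$

For $y\in[\frac13,\frac23]$, write $G(x,y)=G^\infty(x-y)+q_0e^{r_0x}+\sum_\pm q_\pm e^{r_\pm(x-1)}$. The condition at $x=0$ gives $|q_0|\leq C(|q_+|+|q_-|+|\zeta|^{-2})$. We divide the two conditions at $x=1$ by $\zeta$ and $\zeta^2$. The matrix multiplying $(q_+,q_-)$ then tends to the invertible matrix with columns $(e^{\pm i\pi/3},e^{\pm2i\pi/3})$. Hence $|q_\pm|\leq Ce^{-k/5}(|q_0|+|\zeta|^{-2})$. It follows that
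$$|G(x,y)-G^\infty(x-y)|\leq Ck^{-2}e^{-k/5},\qquad x,y\in[\tfrac13,\tfrac23].$$
The boundary therefore contributes $O(e^{-k/5+k/40})=o(\theta)$ to $\sG$.

The diagonal contribution of $G^\infty$ is $k^2/p'(r_0)=\frac13(1+\lambda)^{-2/3}+O(k^{-1})$. Its off-diagonal contributions are $O(e^{-kd/4})$. This proves \eqref{G1}. For $\lambda=0$ and $0<x<1$,
\begin{align*}
k^2e^{kx/4}G^\infty(x)&=\tfrac13e^{-3kx/4+\nu x/3}\big(1+O(k^{-1})\big),\\
k^2e^{-kx/4}G^\infty(-x)&=\tfrac23e^{-3kx/4-\nu x/3}\Big(\cos\big(\tfrac{\sqrt3}2kx-\tfrac\pi3\big)+O(k^{-1})\Big).
\end{align*}
Neighbouring points thus give $\theta\sT+o(\theta)$, and more distant ones give $O(\theta^2)$. This proves \eqref{G2}, with $\mathsf g_k=k^2G^\infty(0)$.

\step{2}{A reference operator} We introduce the nonlocal operator $L^0=L+\cC^*\sG(0)^{-1}\cC$. Unlike the local operators, it has a kernel of dimension $N$. By \eqref{G1} and the maximum principle near $0$,
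$$\frac{1+\lambda}\lambda\big(\sG(0)-\sG(\lambda)\big)\longrightarrow\frac{1+\lambda}{3\lambda}\big(1-(1+\lambda)^{-2/3}\big)I$$
uniformly on $\Omega$. The scalar factor in the limit is bounded away from zero. Therefore
\begin{align}\label{inv}
\|(\sG(0)-\sG(\lambda))^{-1}\|\leq C(1+|\lambda|^{-1}),\qquad\mathsf M:=-\sG'(0)^{-1}\to\tfrac92I.
\end{align}
Since $-\sG'(0)=\cC\sR(0)^2\cC^*$, the operator
$$\Pi=\sR(0)\cC^*\mathsf M\,\cC\sR(0)$$
is a projection of rank $N$. It is uniformly bounded from $\|\cdot\|_{-k}$ to $\|\cdot\|_k$.

In the time $s=k^3t$, the equation $w_s=L^0w+\phi$ means, by \eqref{sol}, that
$$\partial_s\sR(0)w+w=\sR(0)\big(\cC^*\sG(0)^{-1}\cC w+\phi\big).$$
Applying $\cC$ gives $\partial_s\Pi w=\Pi\phi$. When $\phi=0$, the range of $\Pi$ consists of steady solutions.

We now verify \eqref{fast} for $L^0$ on the kernel of $\Pi$, with $c=1$ and the norms $\|\cdot\|_k$, $|\cdot|_k$, $\|\cdot\|_{-k}$. Let $v_s=L^0v+\phi$, with $\Pi v(0)=0$ and $\Pi\phi=0$. By causality, we may assume that $\phi$ vanishes for large $s$. Let $v^1_s=Lv^1+\phi$ and $v^1(0)=v(0)$. The function $v^1$ satisfies \eqref{fast} by \eqref{gard}. For large $\operatorname{Re}\lambda$, the Laplace transforms are related by
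$$\hat v=\hat v^1+\sR(\lambda)\cC^*\big(\sG(0)-\sG(\lambda)\big)^{-1}\cC\hat v^1.$$
The singularity at $0$ is removable, because $\cC\hat v^1(0)=\cC\sR(0)(v(0)+\hat\phi(0))=0$. By \eqref{inv}, we have $\|\hat v\|_k\leq C\|\hat v^1\|_k$ on $\Omega\cap\{|\lambda|\geq\frac14\}$. The Paley-Wiener theorem yields
$$\int_0^\infty e^s\|v\|_k^2ds\leq C\int_0^\infty e^s\|v^1\|_k^2ds.$$
We then apply \eqref{gard} to $v$, treating $\cC^*\sG(0)^{-1}\cC v$ as a source. This proves \eqref{fast}, uniformly in $k$.

\step{3}{The local equation} Define
\begin{align}\label{Nk2}
\cN^k(w)=k^3\big(\cC^*\mathsf u(\cC w)-w\big),\qquad\mathsf u(z)=\mathsf g_k^{-1}z+\theta\sigma^R(z).
\end{align}
Since $\mathsf u_j$ depends only on $z_j$, this map has the form \eqref{Nk}. By \eqref{G2}, the resulting equation is
$$w_s=L^0w+\theta\,\cC^*\Psi_k(\cC w),\qquad\Psi_k(z)=\frac{\mathsf g_k^{-1}I-\sG(0)^{-1}}\theta z+\sigma^R(z)=(9\sT+o(1))z+\sigma^R(z).$$
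We use the coordinates $z=\cC\Pi w$ and $v=(1-\Pi)w$, whose inverse is
\begin{align}\label{coord}
w=\sR(0)\cC^*\sG(0)^{-1}z+v.
\end{align}
In the time $\theta s$, we obtain
$$\dot z=\sG(0)\mathsf M\sG(0)\Psi_k(z+\cC v),\qquad\theta\dot v=L^0v+\theta(1-\Pi)\cC^*\Psi_k(z+\cC v).$$
As $\sG(0)\mathsf M\sG(0)\to\frac12I$, Lemma \ref{slowfast} completes the proof.
\end{proof}

\subsection{Construction of the force}
We write $f_\gamma$ to display the dependence of $f$ on $\gamma$. Let $\|\cdot\|_*$ be the norm dual to that of the H\"older space $\rC^{1/4}([0,1])$. By the Arzel\`a-Ascoli theorem, a weak-$*$ convergent sequence of measures converges for $\|\cdot\|_*$.

\begin{lemma}\label{force}
Let $\beta_i\to\infty$, $\gamma_i\to\gamma_\infty\in[0,1]$ and $\rho_i=\beta_i^{-3/4}$. There is $c_0\in\R$ such that, for any finite signed measures $a,b$ on $[0,1]$, there are uniformly bounded functions $U_i\in\rC_c^\infty(0,1)$ with
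$$\|\beta_if_{\gamma_i}'(U_i)-b\|_*+\|\tfrac12\rho_i\beta_if_{\gamma_i}''(U_i)-a\|_*+\|F'(U_i)-c_0\|_*\to0.$$
\end{lemma}

\begin{proof}
Let $f=f_{\gamma_\infty}$. Its derivative is negative for large $|s|$. It is positive somewhere, since $f(0)=f(1)=0$ and $f\not\equiv0$. Hence an inequality $pf'+qf''\geq0$ on $\R$ forces $p=q=0$. This is clear if $q=0$. If $q\neq0$, the function $e^{ps/q}f'(s)$ would be monotone, which contradicts its sign pattern.

The origin is therefore interior to the convex hull of the curve $(f',f'')$. We can choose finitely many points $\xi_l$ and weights $p_l>0$ with
$$\sum_lp_l\big(1,f'(\xi_l),f''(\xi_l)\big)=(1,0,0),$$
such that the vectors in this sum span $\R^3$. Put $c_0=\sum_lp_lF'(\xi_l)$.

Mollification gives continuous functions $\bar a_i,\bar b_i$ of size $O(\beta_i^{1/8})$ which converge to $a,b$ for $\|\cdot\|_*$. By the spanning property, there are continuous functions $p_{l,i}\to p_l$ uniformly, hence positive for large $i$, with
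$$\sum_lp_{l,i}(x)\big(1,f_{\gamma_i}'(\xi_l),f_{\gamma_i}''(\xi_l)\big)=\big(1,\ \beta_i^{-1}\bar b_i(x),\ 2\beta_i^{-1/4}\bar a_i(x)\big).$$

Fix $i$, and divide $[0,1]$ into small cells. On each cell, let $U$ take the values $\xi_l$ in the proportions $p_{l,i}$ evaluated at its centre. As the mesh tends to zero, $\phi(U)$ converges weak-$*$ to $\sum_lp_{l,i}\phi(\xi_l)$ for every continuous $\phi$. This remains true when $U$ is made smooth and compactly supported by a bounded change on a set of vanishing measure. For each $i$, we take the mesh so fine that the errors in the three required coefficients are less than $1/i$ for $\|\cdot\|_*$.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{main}
Let $\nu\geq0$, $\mu,\alpha>0$, $\delta\in\N$, and let $g_1,g_2\in\rC^\infty(\R)$ satisfy \eqref{hyp}. Let $X$ be a $\rC^1$ vector field on a smooth closed connected manifold $M$, and let $\varepsilon>0$. There is $\beta_0$ such that, for all $\beta\geq\beta_0$ and $\gamma\in(0,1)$, one can find $h\in\rC_c^\infty(0,1)$, $\tau>0$, a $\rC^1$ embedding $\Gamma:M\to\rL^2(0,1)$ and a $\rC^1$ vector field $\widetilde X$ on $M$, with flow $\widetilde X^t$, for which the closed-loop semigroup $S$ satisfies:
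\begin{enumerate}
\item[(i)] $\|\widetilde X-X\|_{\rC^1}<\varepsilon$, and $S(\tau t)\circ\Gamma=\Gamma\circ\widetilde X^t$ for all $t\geq0$;
\item[(ii)] there are $C,c,r>0$ such that, whenever $\operatorname{dist}_{\rL^2}(u_0,\Gamma(M))<r$,
$$\operatorname{dist}_{\rL^2}(S(t)u_0,\Gamma(M))\leq Ce^{-ct}\operatorname{dist}_{\rL^2}(u_0,\Gamma(M)),\qquad t\geq0.$$
\end{enumerate}
\end{theorem}

\begin{proof}
By compactness, it suffices to prove the conclusion for large $i$ along any sequence $\beta_i\to\infty$, $\gamma_i\to\gamma_\infty\in[0,1]$. We make the change of $X$ in Lemma \ref{embed} smaller than $\varepsilon/2$. Take $c_0$ from Lemma \ref{force}, and put $c_1=g_1'(0)$ and $c_2=g_2'(0)-c_0$.

The remaining choices are made in the following order. The chain is already fixed. We take $R$ large, with one further lower bound to be imposed in Step 3. By Lemma \ref{points}, we then fix $k$ so large that $\cN^k$ defines a model and $|\mathsf u(z)|\leq4|z|$ in \eqref{Nk2}. Finally, we apply Lemma \ref{force} to $a^k,b^k$, and set
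$$h_i=\A U_i\in\rC_c^\infty(0,1),\qquad u=U_i+\rho_iw.$$

\step{1}{The equation for $w$} The closed loop takes the form \eqref{lin} with
\begin{gather*}
q=\frac{\beta_i}{\rho_i}\big(f_{\gamma_i}(u)-f_{\gamma_i}(U_i)\big)-p_x,\qquad p=\frac{F(u)-F(U_i)}{\rho_i}-c_0w,\\
e_1=c_1w(1)-\rho_i^{-1}g_1(\rho_iw(1)),\qquad e_2=\rho_i^{-1}g_2(\rho_iw(1))-c_2w(1).
\end{gather*}
For $\psi\in\V$, we have $\langle-p_x-e_2\Dir_1,\psi\rangle=(p,\psi_x)-(p(1)+e_2)\psi(1)$. Since $U_i(1)=0$ and $F'(0)=0$, our choice of $c_1,c_2$ removes the linear parts of $e_1$ and of $p(1)+e_2$. By Taylor's formula, the datum equals
$$b_iw+a_iw^2+\mathcal D_iw+\mathcal E_i(w),$$
where
$$b_i=\beta_if_{\gamma_i}'(U_i),\qquad a_i=\tfrac12\rho_i\beta_if_{\gamma_i}''(U_i),\qquad\langle\mathcal D_iw,\psi\rangle=\big((F'(U_i)-c_0)w,\psi_x\big).$$
The term $\mathcal E_i$ collects the pointwise Taylor remainders of the reaction, the flux and the two boundary terms. For bounded values of $w$, these remainders and their first two derivatives in $w$ are $O(\beta_i\rho_i^2+\rho_i)=O(\beta_i^{-1/2})$.

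We multiply $a_iw^2$ and each remainder pointwise by $\chi(\tilde w/R)$. This gives an admissible map $\cN_i$, which is the true datum whenever $\|\tilde w\|_{\rL^\infty}\leq R$.

\step{2}{Convergence to the point interactions} Put $\phi(x,w)=\chi(\tilde w/R)w^2$. The difference $\cN_i-\cN^k$ consists of the truncated remainders and the terms
$$(b_i-b^k)w,\qquad(a_i-a^k)\phi(\cdot,w),\qquad\mathcal D_iw.$$
The truncated remainders and their derivatives tend to zero uniformly.

For a measure $\varsigma$, we have $\|\varsigma v\|_{\V^*}\leq C\|\varsigma\|_*\|v\|_{\rC^{1/4}}$. Interpolation between $\rC^0$ and $\rC^{1/2}\supset\V$ gives
$$\|\phi(\cdot,w)\|_{\rC^{1/4}}\leq C(1+\|w\|_\V),\qquad\|\phi_w(\cdot,w)v\|_{\rC^{1/4}}\leq C\big(\|v\|_\V+\|w\|_\V^{1/2}\|v\|_{\rL^\infty}\big).$$
The right sides are bounded in $\rL^2(0,T)$ when $w,v$ are bounded in $\cX_T$. Hence the first two terms tend to zero in $\rC^1$ on bounded sets, as maps $\cX_T\to\rL^2(0,T;\Y)$.

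The operators $\mathcal D_i:\rL^2\to\V^*$ are uniformly bounded, and $\mathcal D_iw\rightharpoonup0$ for each $w\in\rL^2$. By compactness of $\cR$, we get $\cR\mathcal D_iw\to0$ in $\V$. For $w\in\rC_c^1(0,T;\rL^2)$, the function $\zeta_i=\cR\mathcal D_iw$ therefore tends to zero in $\rC^1([0,T];\V)$. By \eqref{sol},
$$\cS(0,\mathcal D_iw)=\zeta_i+\cS(0,k^3\zeta_i-\partial_t\zeta_i)\to0\quad\text{in }\cX_T.$$
By density, the convergence holds for every $w\in\rL^2(0,T;\rL^2)$. The Aubin-Lions lemma shows that $\cX_T$ embeds compactly in this space. Thus $\cS(0,\mathcal D_i\,\cdot)\to0$ in operator norm on $\cX_T$.

Lemma \ref{semi} now shows that $\cN_i$ defines a model for large $i$, in the same coordinates and time scale as $\cN^k$. The same bounds and the compactness of $\V\subset\rL^2$ also give
\begin{align}\label{static}
\|\cR(\cN_i(w)-\cN^k(w))\|_k\leq o(1)(1+\|w\|_k),\qquad w\in\V.
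\end{align}
By Lemma \ref{persist}, the truncated equation has an invariant manifold $\mathcal M_i$ with properties (i) and (ii). For (ii), the times between multiples of the sampling time are covered by Lipschitz continuity of the semiflow.

\step{3}{The cutoff is inactive on $\mathcal M_i$} An orbit $w$ on $\mathcal M_i$ is $\rC^1$ with values in $\rL^2$. By Lemma \ref{persist}, its position and velocity in the model coordinates are bounded independently of $R,k,i$. The formula \eqref{coord} thus gives $|w|_k+|w_s|_k\leq C_1$, with $C_1$ independent of $R,k,i$. For a.e.\ time, \eqref{sol} reads
\begin{align}\label{ellip}
w=\sR(0)\big(\cC^*\mathsf u(\cC w)-w_s\big)+\cR\big(\cN_i(w)-\cN^k(w)\big).
\end{align}
Using \eqref{agm} and \eqref{static}, we find for large $i$ that
$$\|w\|_k\leq C|w|_k^{1/2}\|w\|_k^{1/2}+4C_1+\tfrac12(1+\|w\|_k),$$
where $C$ depends only on $N$. Hence $\|\tilde w\|_{\rL^\infty}\leq\|w\|_k\leq C_2$, with $C_2$ independent of $R,k,i$. By weak lower semicontinuity, the bound holds at all times. We choose $R\geq C_2+1$ at the outset.

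The cutoff is then inactive on $\mathcal M_i$. For a.e.\ $t$, the datum is that of Step 1, with $q\in\rL^2$. By \eqref{sol}, $w(t)$ belongs to $\rH^3$ and satisfies \eqref{lin}. Thus $U_i+\rho_iw$ is a strong solution of the closed loop, and Theorem \ref{wp} identifies it with an orbit of $S$. This proves (i), with $\Gamma(M)=U_i+\rho_i\mathcal M_i$.

\step{4}{Attraction for the original equation} Fix $i$. By \eqref{smooth}, the set $\Gamma(M)$ and all orbits for $t\geq1$ are bounded by $R_*$ in $\rH^1$. Agmon's inequality gives $r_1>0$ with the following property: if $t\geq1$ and $\operatorname{dist}_{\rL^2}(u(t),\Gamma(M))\leq r_1$, then $\|\tilde w(t)\|_{\rL^\infty}\leq C_2+1\leq R$.

On $[0,1]$, the distance to $\Gamma(M)$ grows at most by a fixed factor, by Theorem \ref{wp}. From time $1$ on, $u$ is a strong solution. It therefore solves the truncated equation as long as its distance to $\Gamma(M)$ is at most $r_1$. For small $r$, the estimate (ii) for the truncated equation keeps this distance below $r_1/2$. The two solutions thus agree for all $t\geq1$, which proves (ii).
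\end{proof}

Every $\rC^1$-structurally stable flow on a closed connected manifold therefore occurs, up to orbit equivalence, on such an attracting manifold. We record one consequence for the laws of \cite{MS}.

\begin{corollary}\label{chaos}
Let $\delta\in\{1,2\}$ and $\nu,\mu,\alpha,\eta>0$, and use the feedback \eqref{laws}. For every sufficiently large $\beta$ and every $\gamma\in(0,1)$ satisfying \eqref{stab}, the closed loop with $h=0$ is globally exponentially stable in $\rL^2$. For the same parameters, there is $h\in\rC_c^\infty(0,1)$ for which the closed loop has a locally exponentially attracting invariant three-manifold carrying a transitive Anosov flow. This attractor has positive topological entropy, and its periodic orbits are dense in it.
\end{corollary}

\begin{proof}
The first assertion is the energy estimate of \cite[Theorem 3.1]{MS}. Indeed, for \eqref{laws} the boundary term $\nu sg_1+\mu(sg_2-\frac12g_1^2)+\frac\alpha{\delta+2}s^{\delta+2}$ is nonnegative. Also $sf(s)\leq\frac14(1-\gamma)^2s^2$. Therefore
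$$\frac12\frac d{dt}\|u\|^2\leq-\Big(\nu-\frac\beta4(1-\gamma)^2\Big)\|u\|^2.$$
For the second assertion, apply Theorem \ref{main} to the geodesic flow on the unit tangent bundle of a closed hyperbolic surface. Every sufficiently $\rC^1$-close vector field is Anosov and orbit equivalent to it, and has the stated properties (see \cite{KH}).
\end{proof}

\appendix
\section{Persistence of the invariant manifold}\label{app}
We use Hadamard's graph transform, the fibre contraction theorem \cite{HP}, and Hart's averaging argument \cite{Ha}.

\begin{proof}[Proof of Lemma \ref{persist}]
\step{1}{An invariant graph} Let $NM$ be the normal bundle of $M$ in $\R^{n_0}$. Identify $\E$ with $\ell^2(\R^{n_0})$, and regroup the sum $NM\oplus(TM\oplus NM)\oplus(TM\oplus NM)\oplus\cdots$. This gives a smooth isometric trivialization of the normal bundle of $M\times\{0\}$. We use the resulting tubular coordinates $(\xi,v)\in M\times\E$, and write $\mathsf S(T)=(\Psi_1,\Psi_2)$.

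Choose $\sigma>0$ small, then $r>0$ small, and then $\varepsilon_0$ small. By Lemma \ref{embed} and \eqref{model}, on the tube $\|v\|\leq r$ we have
$$\|\Psi_2\|\leq r,\qquad\|\dd_\xi\Psi_2\|\leq\frac\sigma{4\mathsf a},\qquad\|\dd_v\Psi_2\|\leq\frac1{4\mathsf a},\qquad\|\dd_v\Psi_1\|\leq C_0,$$
where $C_0$ does not depend on these choices.

Let $g:M\to\E$ be $\rC^1$, with $\|g\|\leq r$ and $\|\dd g\|\leq\sigma$. The map $\xi\mapsto\Psi_1(\xi,g(\xi))$ is $\rC^1$-close to $\varphi^T|_M$. It is thus a diffeomorphism whose inverse has derivative of norm at most $2\mathsf a$. The image of the graph of $g$ is therefore the graph of a function $g^+$ obeying the same bounds. On the tube,
\begin{align}\label{vert}
\|\Psi_2(\xi,v)-g^+(\Psi_1(\xi,v))\|\leq(\tfrac14+\sigma C_0)\|v-g(\xi)\|\leq\tfrac12\|v-g(\xi)\|.
\end{align}
So $g\mapsto g^+$ contracts the uniform distance. The induced map on slopes,
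$$\Lambda\mapsto(\dd_\xi\Psi_2+\dd_v\Psi_2\Lambda)(\dd_\xi\Psi_1+\dd_v\Psi_1\Lambda)^{-1},\qquad\|\Lambda\|\leq\sigma,$$
has Lipschitz constant at most $\frac12+2\mathsf a\sigma C_0\leq\frac34$. By the fibre contraction theorem, the iterates of $g=0$ converge in $\rC^1$. Their limit $g$ has an invariant graph $\mathcal M$, with $\|g\|\leq C\varepsilon_0$ and $\|\dd g\|\leq\sigma$. The attraction estimate follows from \eqref{vert}.

\step{2}{Invariance under the semiflow} For $T\leq t\leq2T$ and small $\varepsilon_0$, the set $\mathsf S(t)\mathcal M$ lies in the tube. It is mapped onto itself by $\mathsf S(T)$, so \eqref{vert} shows that it is contained in $\mathcal M$. Since $\mathsf S(s)\mathcal M=\mathsf S(s+T)\mathcal M$, the graph is invariant at all times.

Let $\psi^s$ be the induced maps of $M$. For $0\leq s\leq T$, the maps $\psi^s=\psi^{s+T}\circ(\psi^T)^{-1}$ are diffeomorphisms, uniformly $\rC^1$-close to $\varphi^s|_M$.

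\step{3}{The generator} Take $\vartheta\in\rC_c^\infty(0,1)$ of integral one, and let $\pi$ be the nearest point projection onto $M$. Put
$$I(\xi)=\int\vartheta(s)\,\varphi^{-s}\psi^s\xi\,ds,\qquad\Xi=\pi\circ I.$$
The map $\Xi$ is $\rC^1$-close to the identity, so it is a diffeomorphism. Since $I(\psi^t\xi)=\int\vartheta(s-t)\varphi^{t-s}\psi^s\xi\,ds$, we have
$$\frac d{dt}\Big|_{t=0}\Xi(\psi^t\xi)=\dd\pi(I(\xi))\int\big[\vartheta(s)X(\varphi^{-s}\psi^s\xi)-\vartheta'(s)\varphi^{-s}\psi^s\xi\big]ds.$$
The right side is $\rC^1$ in $\xi$, and it is $\rC^1$-close to $X(\xi)$ because $\int\vartheta'=0$. Hence $\Xi\psi^t\Xi^{-1}$ is generated by a $\rC^1$ vector field $\widetilde X$, which is as close to $X$ as we wish. We take $\Gamma=(\mathrm{id},g)\circ\Xi^{-1}$.
\end{proof}

\end{document}
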